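\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{graphicx}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ac}{\mathcal{A}}
\newcommand{\bic}{\mathcal{H}}
\newcommand{\fc}{\mathcal{F}}
\newcommand{\rc}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ceg}{c^{\mathrm{EG}}}
\newcommand{\cut}{c^{\mathrm{UT}}}
\newcommand{\TIP}{\texttt{TIP}}
\newcommand{\TIPeg}{\ensuremath{\texttt{TIP}^{\mathrm{EG}}}}
\newcommand{\TIPut}{\ensuremath{\texttt{TIP}^{\mathrm{UT}}}}
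\DeclareMathOperator{\dist}{dist}

\title{Transit Investment with $k$ Agents and $\tau$ Hubs:\\
Exponent $\Oh(k\log 2\tau)$ for Utilitarian Cost and a\\
Conditional Near-Quadratic Barrier for Egalitarian Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the transit investment problem, a planner speeds up a limited number of edges of an undirected network with $m$ vertices so as to minimize the total (utilitarian) or maximum (egalitarian) travel time of $k$ agents.
Bullinger, Elkind, and K\"ock solve both versions in time $m^{\Oh(k^2)}$.
We solve the utilitarian version in time $m^{\Oh(k\log 2\tau)}$, where $\tau\le k$ is the least number of hubs such that every trip starts or ends at a hub.
The exponent is thus near-linear on all instances and linear for every fixed number of hubs.
For the egalitarian version, the same bound holds with an additional factor of $W^{\Oh(k)}$ for integer weights up to $W$, or of $\epsilon^{-\Oh(k)}$ for a $(1+\epsilon)$-approximation.
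The algorithms rest on a decomposition of shortest path systems whose width is controlled by the entropy of the distribution of agents over hubs.
We complement them with lower bounds that hold already for two hubs.
Assuming the Satisfiability Hypothesis, and allowing a factor of $2^{k^{\Oh(1)}}$ in the running time, the exponent cannot be lowered to $\Oh(k^{1-\delta})$ for either objective, or to $\Oh(k^{2-\delta})$ for exact egalitarian optimization with weights given in binary, for any $\delta>0$.
\end{abstract}

\section{Introduction}

A city can rarely afford to modernize its whole transport network at once.
It has to pick a few connections, and passengers then adapt their routes to whatever has been built.
The quality of the choice can be judged by efficiency, that is, by the time that all passengers together spend traveling.
It can also be judged by fairness, that is, by the longest trip that anyone has to make.

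\citet{BEK26} capture this decision in the \emph{transit investment problem}.
Each of $k$ agents takes a shortest route between her two terminals in a weighted graph with $m$ vertices.
The planner multiplies the weights of at most $\beta$ edges by a factor $\alpha<1$, aiming at low utilitarian or egalitarian cost.
Their main algorithm solves both versions in time
\begin{equation}\label{eq:old}
\Oh\bigl((2k)^{4k^2+4}\,m^{k^2}\beta^{3k^2}\bigr).
\end{equation}
It enumerates, for every two agents, the places where their routes meet and part.
They also prove that the problem is W[1]-hard with respect to $k$, and that it becomes fixed-parameter tractable if all trips end at one hub.
This leaves open whether a quadratic exponent is needed.
It also leaves open what happens in a city with several centers, say a main station, an airport, and a university.

We address both questions.
Let $\tau$ be the least number of hubs such that every trip starts or ends at one of them.
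We minimize the utilitarian cost, for arbitrary rational weights, in time $m^{\Oh(k\log 2\tau)}$.
(Factors polynomial in the input length are suppressed in our upper bounds.)
Since $\tau\le k$, the exponent is always $\Oh(k\log k)$, and it is $\Oh(k)$ for every fixed number of hubs.
In fact, $\log\tau$ can be replaced with the entropy of the distribution of agents over hubs, so hubs that serve few agents count for little.
For the egalitarian cost, we obtain the same exponent for polynomially bounded integer weights.
For arbitrary weights, we obtain it for a $(1+\epsilon)$-approximation with any fixed $\epsilon>0$.

The number of junctions can be quadratic in $k$ even with two hubs, so these bounds cannot come from a better count of junctions.
We show instead that the agents' routes can be taken apart recursively so that only $\Oh(k\log 2\tau)$ route segments have to be remembered at a time.
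The reason is that the distance to a hub changes at full speed along every route to that hub, whereas in a well-connected network it would have to be almost constant on most of the network.
The resulting bound is optimal up to a constant factor once $\tau$ exceeds a constant.

We then turn to lower bounds, all of which hold for two hubs and every fixed rational $\alpha\in[0,1)$.
A reduction from \texttt{Clique} with linearly many agents shows that fixed-parameter tractability does not extend beyond one hub, unless $\mathrm{FPT}=\mathrm{W[1]}$.
Under the Satisfiability Hypothesis, it also excludes exponent $\Oh(k^{1-\delta})$ for every $\delta>0$.
A second reduction shows, under the same hypothesis, that exact egalitarian optimization with weights given in binary does not admit exponent $\Oh(k^{2-\delta})$.
Both bounds on the exponent allow for an additional factor of $2^{k^{\Oh(1)}}$.
In this sense, the two objectives have different complexity: the quadratic exponent in \eqref{eq:old} is avoidable for efficiency, but essentially necessary for exact fairness.

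\section{Related Work}

Budgeted edge upgrades for given terminal pairs were studied by \citet{LM15}, who develop heuristics, and fairness in a related railway model by \citet{HBL24}.
To our knowledge, \eqref{eq:old} is the best published bound for the transit investment problem in terms of the number of agents.
The W[1]-hardness proof of \citet{BEK26} encodes a clique of size $g$ with $\binom g2$ agents and an unbounded number of hubs.

A similar picture is known for the shallow-light Steiner network problem, which asks for a cheapest subgraph connecting $k$ pairs within a distance bound.
For unit lengths, \citet{BDZ18} give an algorithm with exponent $\Oh(k^4)$ that also enumerates junctions.
They show that stars are essentially the only unbounded demand patterns for which that problem is fixed-parameter tractable.
For directed Steiner networks, where distances play no role, a linear exponent is known and can be explained by the small width of optimal solutions \citep{FR06,FM17}.
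We follow this plan of combining a width bound with dynamic programming, which in turn descends from the algorithm of \citet{DW71}.

The width of a union of $k$ shortest paths has been investigated in its own right.
\citet{DFPT24} prove an exponential bound on the pathwidth, and \citet{BDG25} improve it to $\Oh(k^4)$.
Using a theorem of \citet{CDG23} on graphs of linear growth, \citet{CFH26} obtain treewidth $\Oh(k^2)$, and they give a lower bound of $\Omega(k\log k)$.
These bounds take no account of shared terminals, and they do not lead to a subquadratic exponent.
Recursive decompositions of tuples of shortest paths also appear in recent algorithms for directed disjoint shortest paths \citep{Ami26,CQW26}.

Several ingredients of our proofs come from elsewhere.
Describing a vertex by its distances to the terminals is the geometric viewpoint of \citet{BNRZ23}.
The concentration of Lipschitz functions on expanders is due to \citet{AM85}, and our use of it is in the spirit of non-embeddability results for expanders \citep{Mat97}.
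We pass from separators to treewidth by a theorem of \citet{DN19}.
The entropy that we minimize is that of an orientation of the demand graph \citep{CFJ08}.
Our reductions build on the grid tiling technique \citep[see][Chapter~14]{CFK15}, on routing a sparse formula through a small host graph \citep{Marx10}, and on the standard device of packing many equations into one integer \citep[see, e.g.,][]{ALW14}.

\section{Preliminaries}

Let $[i]:=\{1,\dots,i\}$ and $[i]_0:=[i]\cup\{0\}$.
Logarithms are to base~$2$.

We use the model of \citet{BEK26}.
An instance $\bic=\langle G,\ac,\alpha,\beta\rangle$ of \TIP{} consists of a connected undirected graph $G=(V,E,w)$ with $m$ vertices, $\ell$ edges, and nonnegative rational weights, a collection $\ac$ of \emph{agents} $a=(s_a,t_a)\in V^2$, a rational \emph{discount factor} $\alpha\in[0,1)$, and an integer \emph{budget} $\beta$, which we may assume to be at most $\ell$.
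For $S\subseteq E$, let $w_S(e)=\alpha w(e)$ if $e\in S$ and $w_S(e)=w(e)$ otherwise.
We write $\dist_S$ for distances under $w_S$ and put $\delta_S(a):=\dist_S(s_a,t_a)$.
The set $S$ is \emph{feasible} if $|S|\le\beta$.

We discard agents whose terminals coincide, and we merge agents with the same two terminals into one agent $a$ with a \emph{multiplicity} $\omega_a$.
The number of remaining agents is $k$, and we assume $k\ge1$.
Thus $k\le m^2$, and upper bounds in terms of $k$ remain valid if repeated agents are counted separately.
The problems \TIPut{} and \TIPeg{} ask for a feasible set minimizing, respectively,
\[
\cut(S):=\sum_{a\in\ac}\omega_a\delta_S(a)
\qquad\text{and}\qquad
\ceg(S):=\max_{a\in\ac}\delta_S(a).
\]
In the decision versions, the optimum is compared with a given threshold.
Numbers are encoded in binary, $|\bic|$ denotes the length of the encoding, and $\Oh^*(\cdot)$ hides a polynomial of fixed degree in the input length.

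A \emph{hub assignment} selects for each agent $a$ one of her terminals $h(a)$, called her \emph{hub}.
The \emph{hub number} $\tau$ is the least number of distinct hubs in a hub assignment; equivalently, it is the vertex cover number of the graph formed by the terminal pairs.
If an assignment gives $k_h\ge1$ agents to each of its hubs $h$, its \emph{dispersion} is
\[
\sum_h k_h\log\frac{2k}{k_h}.
\]
We let $\Phi$ be the minimum dispersion of a hub assignment.
The dispersion equals $k(1+H)$, where $H$ is the entropy of the distribution $(k_h/k)_h$.
As a distribution on $\tau$ points has entropy between $0$ and $\log\tau$, we obtain the following.

\begin{observation}\label{obs:phi}
Every instance satisfies $k\le\Phi\le k\log(2\tau)\le k\log(2k)$.
\end{observation}

\begin{example}\label{ex:phi}
Suppose that all but $j<k$ agents commute to one station, while the other $j$ agents make arbitrary trips.
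The hub number may be as large as $j+1$.
However,
\[
\Phi\le k+(k-j)\log\frac{k}{k-j}+j\log k\le 3k+j\log k .
\]
Hence $\Phi=\Oh(k)$ as long as $j=\Oh(k/\log k)$.\hfill$\lhd$
\end{example}

A \emph{tree decomposition} of a graph $\Gamma$ is a tree whose nodes carry vertex sets, called \emph{bags}, such that every edge lies within a bag and the bags containing any given vertex form a nonempty subtree.
The \emph{treewidth} of $\Gamma$ is the least possible size of a largest bag, minus one.
We use two standard facts: every clique lies within a bag, and the bags meeting a connected subgraph form a subtree.
A \emph{balanced separation} of a graph with $N$ vertices is a partition $(L,Y,R)$ of its vertices into possibly empty sets such that $|L|,|R|\le 2N/3$ and no edge joins $L$ and $R$.
Its \emph{order} is $|Y|$.

\begin{theorem}[\citealp{DN19}]\label{thm:DN}
If every subgraph of a graph $\Gamma$ has a balanced separation of order at most $s$, then $\Gamma$ has treewidth at most $15s$.
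\end{theorem}

Our lower bounds assume the \emph{Satisfiability Hypothesis} (SH), which goes back to \citet{SH90}, in the following form: there is no $\gamma<1$ such that 3-\texttt{SAT} with $N$ clauses can be decided in time $2^{\Oh(N^\gamma)}$.
Unlike the Exponential Time Hypothesis, SH is not contradicted by the subexponential satisfiability algorithms announced in 2026; see \citet{MIT26} and \citet{Mol26}.

\section{Results}

We first prove the decomposition theorem for shortest paths.
We then derive our algorithms from it, and finish with lower bounds for two hubs.
Proofs that are not given here appear in the appendix.

\subsection{Systems of Shortest Paths}

We start with a separator lemma for unweighted graphs.
In its application, $V_h$ will consist of the routes to hub $h$, and $f_h$ will be the distance to that hub.

\begin{lemma}\label{lem:sep}
Let $k_1,\dots,k_q$ be positive integers with sum $k$, and let $\Psi=\sum_{h\in[q]}k_h\log(2k/k_h)$.
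Let $\Gamma$ be a graph whose vertex set is partitioned into possibly empty sets $V_1,\dots,V_q$.
Suppose that for each $h\in[q]$ there is a function $f_h\colon V(\Gamma)\to\mathbb Z$ such that
\begin{enumerate}[label=(\alph*)]
\item $|f_h(x)-f_h(y)|\le1$ for every edge $\{x,y\}$ of $\Gamma$, and
\item $f_h$ takes each value at most $k_h$ times on $V_h$.
\end{enumerate}
Then every subgraph of $\Gamma$ has a balanced separation of order at most $15\Psi$.
\end{lemma}

\begin{proof}
The assumptions pass to subgraphs, so it suffices to treat $\Gamma$ itself.
Let $N=|V(\Gamma)|$.
If $N\le15\Psi$, we take $Y=V(\Gamma)$.
Otherwise, put $\phi:=15\Psi/N<1$.

\begin{claim}\label{cl:sparse}
Every set $R\subseteq V(\Gamma)$ with $|R|>2N/3$ contains a nonempty set $A$ with $|A|\le|R|/2$ that has at most $\phi|A|$ neighbors in $R\setminus A$.
\end{claim}

\begin{proof}
Suppose that $R$ is a counterexample, and let $r=|R|$.
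Fix $h\in[q]$.
Choose an integer median $\mu$ of $f_h$ on $R$, so that at most $r/2$ vertices of $R$ have a larger value and at most $r/2$ have a smaller value.
For integers $j\ge0$, let $A_j=\{x\in R\colon f_h(x)>\mu+j\}$.
By~(a), the set $A_j$ contains $A_{j+1}$ and all its neighbors in $R$.
Since $|A_{j+1}|\le r/2$ and $R$ is a counterexample, we get $|A_j|\ge(1+\phi)|A_{j+1}|$.
Moreover, $1+\phi\ge2^\phi$ because $0\le\phi\le1$.
Hence $|A_j|\le2^{-\phi j}r/2$.
The same argument applies below the median, and so
\begin{equation}\label{eq:conc}
\bigl|\{x\in R\colon|f_h(x)-\mu|>j\}\bigr|\le2^{-\phi j}r .
\end{equation}

Let $\lambda_h=\log(2k/k_h)\ge1$ and take $j=\lceil\lambda_h/\phi\rceil$.
Then the right-hand side of \eqref{eq:conc} is at most $rk_h/(2k)$.
By~(b), at most $k_h(2j+1)$ vertices $x\in V_h$ satisfy $|f_h(x)-\mu|\le j$.
Since $2j+1\le2\lambda_h/\phi+3\le5\lambda_h/\phi$, it follows that
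\[
|R\cap V_h|\le\frac{rk_h}{2k}+\frac{5k_h\lambda_h}{\phi}.
\]
Summing over $h$ yields $r\le r/2+5\Psi/\phi=r/2+N/3$.
This contradicts $r>2N/3$.
\end{proof}

Start with $L=Y=\emptyset$ and $R=V(\Gamma)$.
While $|R|>2N/3$, take a set $A$ as in Claim~\ref{cl:sparse}, move its neighbors in $R\setminus A$ to $Y$, and move $A$ to $L$.
Throughout, no edge joins $L$ and $R$, and $|Y|\le\phi|L|\le15\Psi$.
The process stops with $|R|\le2N/3$.
If $r>2N/3$ was the size of $R$ before the last step, then in the end $|L|\le(N-r)+r/2<2N/3$.
Thus the separation is balanced.
\end{proof}

Next, we define the decompositions that our algorithms use.
Consider an $s_a$-$t_a$-path $P_a$ for each agent $a$, and let $X=\bigcup_aE(P_a)$.
A \emph{run} of a set $F\subseteq X$ is a pair consisting of an agent $a$ and a maximal sub-path of $P_a$ that has at least one edge and uses only edges of $F$.
In particular, a sub-path shared by several agents is counted separately for each of them.
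A \emph{hierarchy} for the paths is a family $\fc$ of nonempty subsets of $X$ such that $X\in\fc$ and every member with at least two edges is the disjoint union of two members.
Its \emph{width} is the largest number of runs of a member.

\begin{theorem}\label{thm:width}
For all nonnegative rational edge weights, one can choose a shortest $s_a$-$t_a$-path for each agent $a$ so that these paths have a hierarchy of width at most $227\,\Phi$.
\end{theorem}

\begin{proof}
Add the same positive rational number to all weights.
If it is small enough, then every shortest path for the new weights is a shortest path for the old ones.
After scaling, we may therefore assume that all weights are positive even integers.
Choose any shortest paths $P_a$, $a\in\ac$.

Replace each edge $e$ with a path whose number of edges is the weight of $e$, and let $x_e$ be the middle vertex of this path.
This gives an unweighted graph $\hat G$ in which each $P_a$ becomes a shortest path $\hat P_a$.
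(The graph $\hat G$ serves only the analysis, so its size does not matter.)
Define a graph $\Gamma$ on the vertex set $\{(a,x)\colon a\in\ac,\ x\in V(\hat P_a)\}$.
We join $(a,x)$ to $(a,y)$ if $x$ and $y$ are consecutive on $\hat P_a$, and we join $(a,x)$ to $(a',x)$ whenever $a\ne a'$.

Fix a hub assignment of dispersion $\Phi$.
For each of its hubs $h$, let $V_h$ consist of the vertices $(a,x)$ with $h(a)=h$.
For every vertex $(a,x)$ of $\Gamma$, let $f_h(a,x)$ be the distance from $h$ to $x$ in $\hat G$.
Condition~(a) of Lemma~\ref{lem:sep} holds by the triangle inequality.
If $h(a)=h$, then $\hat P_a$ is a shortest path with endpoint $h$, so its vertices have pairwise different distances from $h$.
This gives condition~(b).
By Lemma~\ref{lem:sep} and Theorem~\ref{thm:DN}, the graph $\Gamma$ has a tree decomposition with bags of size at most $225\,\Phi+1$.

Root this decomposition.
For every $e\in X$, the set $Q_e=\{(a,x_e)\colon e\in E(P_a)\}$ is a clique, so it lies within the bag of some node.
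Attach to that node a new leaf with bag $Q_e$, called the leaf of $e$.
By duplicating inner nodes, we may assume that every node has at most two children.
For a node $z$, let $B_z$ be its bag, and let $F_z$ be the set of edges whose leaves lie in the subtree rooted at $z$.
The nonempty sets $F_z$ form a hierarchy.
Indeed, the root gives $X$, and if $F$ is one of these sets and $|F|\ge2$, then a lowest node $z$ with $F_z=F$ has two children whose sets are nonempty and partition $F$.

It remains to count the runs of $F_z$.
Traverse each $P_a$ from $s_a$ to $t_a$.
At most $k$ runs contain the last edge of their agent's path.
Any other run, say of agent $a$, ends with an edge $e\in F_z$ that is followed on $P_a$ by an edge $e'\notin F_z$.
Consider the path in $\Gamma$ from $(a,x_e)$ to $(a,x_{e'})$ that follows $\hat P_a$.
It meets a bag inside the subtree rooted at $z$ and a bag outside it, so it meets $B_z$.
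These paths are vertex-disjoint for different runs: either the agents differ, or the two pairs $(e,e')$ are disjoint pairs of consecutive edges of the same path.
Hence $F_z$ has at most $k+|B_z|\le227\,\Phi$ runs, where we use $1\le k\le\Phi$.
\end{proof}

The resulting bound $\Oh(k\log2\tau)$ has the right dependence on both parameters.

\begin{proposition}\label{prop:tight}
There are constants $c>0$ and $\tau_0$ such that, for all integers $k\ge\tau\ge\tau_0$, some weighted graph with at most $k$ agents and at most $\tau$ hubs has the following property: each agent has a unique shortest path, and every hierarchy for these paths has width at least $ck\log\tau$.
\end{proposition}

\subsection{Fixed Number of Agents}

We can now state our main result.

\begin{theorem}\label{thm:main}
Consider instances of \TIP{} with $m$ vertices, $k$ agents, hub number $\tau$, and minimum dispersion $\Phi\le k\log(2\tau)$.
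The discount factor and the budget are part of the input.
\begin{enumerate}[label=(\roman*)]
\item \TIPut{} is solvable in time $\Oh^*(m^{\Oh(\Phi)})$.
\item If all weights lie in $[W]_0$, where $W\ge1$, then \TIPeg{} is solvable in time $\Oh^*(m^{\Oh(\Phi)}W^{\Oh(k)})$.
\item For arbitrary weights and rational $\epsilon\in(0,1]$, a feasible solution whose egalitarian cost is at most $1+\epsilon$ times the optimum can be found in time $\Oh^*(m^{\Oh(\Phi)}\epsilon^{-\Oh(k)})$.
\end{enumerate}
\end{theorem}

The hierarchy of an optimal solution is not known in advance, because the shortest paths depend on the investment.
We therefore use a dynamic program that remembers only the endpoints of runs.

Fix an integer $K=\Oh(\Phi)$ with $K\ge227\,\Phi$.
A \emph{leg} is a triple $(a,u,v)\in\ac\times V\times V$, which stands for a trip of agent $a$ from $u$ to $v$.
A \emph{task} is a multi-set of at most $K$ legs.
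The \emph{final task} is $M^*=\{(a,s_a,t_a)\colon a\in\ac\}$.
A \emph{join} replaces two legs $(a,u,x)$ and $(a,x,v)$ with the leg $(a,u,v)$.
A task \emph{arises} from tasks $M_1$ and $M_2$ if it can be obtained from their multi-set sum by zero or more joins.

A \emph{record} $(M,b,y,S)$ consists of a task $M$, a budget $b\in[\beta]_0$, a cost vector $y\in\mathbb Q^{\ac}$, and an edge set $S$.
Algorithm~\ref{alg:main} builds records from single edges upwards.
It charges $w_0(e)\ge w(e)$ for an edge that is left as it is, and $w_1(e)\ge\alpha w(e)$ for a discounted edge.
The three parts of the theorem differ in these charges and in how the set of records is pruned.

\begin{enumerate}[label=(\roman*)]
\item Let $w_0=w$ and $w_1=\alpha w$.
The \emph{value} of a record is $\sum_a\omega_ay_a$.
For each pair $(M,b)$, keep one record of least value.

\item Let $w_0=w$ and $w_1=\alpha w$, and put $\Lambda=\{i+\alpha j\colon i,j\in[mW]_0\}$.
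The value of a record is $\max_ay_a$.
Discard all records with $y\notin\Lambda^{\ac}$, and keep one record for each remaining triple $(M,b,y)$.

\item Run the algorithm once for each $\xi\in\{w(e),\alpha w(e)\colon e\in E\}$, and output the best solution found.
If $\xi>0$, let $\rho=\epsilon\xi/m$, obtain $w_0$ and $w_1$ by rounding $w$ and $\alpha w$ up to multiples of $\rho$, and let $\Lambda$ consist of the multiples of $\rho$ in $[0,m(\xi+\rho)]$.
If $\xi=0$, let $w_0=w$, $w_1=\alpha w$, and $\Lambda=\{0\}$.
Values and pruning are as in~(ii).
\end{enumerate}

\begin{algorithm}[tb]
\caption{Dynamic program over tasks\label{alg:main}}
\DontPrintSemicolon
\KwIn{Instance $\langle G,\ac,\alpha,\beta\rangle$, charges $w_0,w_1$, and a pruning rule}
\tcp{Single edges}
$\rc\gets\emptyset$\;
\ForEach{$e=\{u,v\}\in E$, $\emptyset\ne B\subseteq\ac$, and $b\in\{0,1\}$ with $b\le\beta$}{
 $y_a\gets w_b(e)$ for $a\in B$, and $y_a\gets0$ for $a\notin B$\;
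 $S\gets\{e\}$ if $b=1$, and $S\gets\emptyset$ otherwise\;
 \ForEach{task $M$ consisting of one of $(a,u,v)$ and $(a,v,u)$ for each $a\in B$}{
  add $(M,b,y,S)$ to $\rc$\;
 }
}
prune $\rc$\;
\tcp{Combination}
\For{$i=2,\dots,\ell$}{
 $\rc'\gets\rc$\;
 \ForEach{$(M_1,b_1,y^1,S_1),(M_2,b_2,y^2,S_2)\in\rc'$ with $b_1+b_2\le\beta$}{
  \ForEach{task $M$ that arises from $M_1$ and $M_2$}{
   add $(M,\,b_1+b_2,\,y^1+y^2,\,S_1\cup S_2)$ to $\rc$\;
  }
 }
 prune $\rc$\;
}
\Return the edge set of a record of least value with task $M^*$, if there is one\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}: correctness]
We first show that records never understate costs.

\begin{claim}\label{cl:sound}
Every record $(M,b,y,S)$ created by the algorithm satisfies $|S|\le b$ and, for each agent~$a$,
\[
\sum_{(a,u,v)\in M}\dist_S(u,v)\le y_a .
\]
\end{claim}

\begin{proof}
For records of single edges, this follows from $w_0\ge w$ and $w_1\ge\alpha w$.
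When two records are combined, we have $|S_1\cup S_2|\le b_1+b_2$.
Distances under $S_1\cup S_2$ are at most those under $S_1$ and those under $S_2$, so the inequality holds for the multi-set sum of $M_1$ and $M_2$.
By the triangle inequality, a join does not increase its left-hand side.
\end{proof}

Thus the edge set of a record with task $M^*$ is feasible, and its cost is at most the value of the record.
We now show that such a record of small value is found.

Let $S^*$ be an optimal solution, and let $\mathrm{OPT}$ be its cost.
Apply Theorem~\ref{thm:width} to the weights $w_{S^*}$ to obtain shortest paths $P_a$ with edge set $X$ and a hierarchy $\fc$ of width at most $K$.
For $F\in\fc$, let $M(F)$ contain the leg $(a,u,v)$ for every run of $F$ on which agent $a$ travels from $u$ to $v$.
This is a task.
Put $b(F)=|F\cap S^*|\le\beta$ and
\[
y(F)_a=\sum_{e\in(E(P_a)\cap F)\setminus S^*}w_0(e)+\sum_{e\in E(P_a)\cap F\cap S^*}w_1(e).
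\]
If $|F|=1$, then the first loop creates a record beginning with $(M(F),b(F),y(F))$.
Otherwise, $F$ is the disjoint union of some $F_1,F_2\in\fc$.
Each run of $F$ is a concatenation of runs of $F_1$ and $F_2$, and each run of $F_1$ or $F_2$ is used exactly once in this way.
Hence
\begin{equation}\label{eq:add}
\begin{gathered}
M(F)\text{ arises from }M(F_1)\text{ and }M(F_2),\\
b(F)=b(F_1)+b(F_2),\qquad y(F)=y(F_1)+y(F_2).
\end{gathered}
\end{equation}
Note also that $M(X)=M^*$ and $|X|\le\ell$.
We refer to the treatment of single edges as round~$1$.

In part~(i), values add up when records are combined.
By \eqref{eq:add} and induction on $|F|$, after round $|F|$ and after every later round, $\rc$ contains a record with task $M(F)$, budget $b(F)$, and value at most $\sum_a\omega_ay(F)_a$.
For $F=X$, this bound is $\mathrm{OPT}$.

In part~(ii), all entries of all vectors $y(F)$ lie in $\Lambda$, since a path has fewer than $m$ edges.
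The same induction shows that, from round $|F|$ on, $\rc$ contains a record beginning with $(M(F),b(F),y(F))$.
For $F=X$, its value is $\mathrm{OPT}$.

In part~(iii), consider the execution with $\xi=\max_{e\in X}w_{S^*}(e)$.
Then $\xi\le\mathrm{OPT}$.
If $\xi=0$, all vectors $y(F)$ vanish, and the argument for~(ii) yields a record with task $M^*$ and value~$0$.
If $\xi>0$, each entry of $y(F)$ is a sum of fewer than $m$ multiples of $\rho$, each at most $\xi+\rho$, so it lies in $\Lambda$.
The argument for~(ii) then yields a record with task $M^*$ and value
\[
\max_ay(X)_a\le\mathrm{OPT}+m\rho=\mathrm{OPT}+\epsilon\xi\le(1+\epsilon)\,\mathrm{OPT}.\qedhere
\]
\end{proof}

The running time is governed by the number of tasks, which is $m^{\Oh(K)}$; the details are in Appendix~\ref{app:time}.
By Observation~\ref{obs:phi}, the exponent of $m$ is $\Oh(k\log k)$ on all instances.
It is $\Oh(k)$ for every fixed number of hubs, and also for the instances of Example~\ref{ex:phi} with $j=\Oh(k/\log k)$.

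\subsection{Two Hubs}

For one hub, both objectives can be optimized in time $\Oh^*(3^k)$ \citep{BEK26}.
For two hubs, Theorem~\ref{thm:main} gives an exponent that is linear in $k$.
The next result shows that this jump is inherent, under standard assumptions.

\begin{theorem}\label{thm:linear}
Fix a rational $\alpha\in[0,1)$ and one of the two objectives.
Deciding whether a graph has a clique of size $g$ reduces in polynomial time to the decision version of \TIP{} with $2g$ agents, two hubs, unit weights, and budget $g^2$.
In particular, \TIP{} with two hubs and unit weights is W[1]-hard with respect to $k$.
Under SH, it cannot be solved in time $2^{k^c}m^{\Oh(k^{1-\delta})}$ for any constants $c\ge1$ and $\delta\in(0,1)$.
\end{theorem}

It remains to explain why parts~(ii) and~(iii) of Theorem~\ref{thm:main} need bounded weights or a small error.
An egalitarian threshold imposes a separate numerical condition on each agent.
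With large weights, one such condition can test many equations at once.
We let $k/2$ agents travel along the rows of a grid and $k/2$ agents along its columns, and we store a piece of a formula at each of the $k^2/4$ crossings.
The travel times then check that the pieces fit together.

\begin{theorem}\label{thm:quadratic}
Fix a rational $\alpha\in[0,1)$.
Under SH, \TIPeg{} with two hubs and weights in $[W]$ cannot be solved in time
\[
2^{k^c}\,|\bic|^{\Oh(k^{2-\delta})}\,W^{\Oh(k^{1-\delta})}
\]
for any constants $c\ge1$ and $\delta\in(0,1)$.
Likewise, no algorithm that is given $\epsilon$ finds a feasible $(1+\epsilon)$-approximation in time $2^{k^c}|\bic|^{\Oh(k^{2-\delta})}\epsilon^{-\Oh(k^{1-\delta})}$.
\end{theorem}

So, under SH, Theorem~\ref{thm:main}(i) has no egalitarian counterpart, and the exponents of $W$ and $1/\epsilon$ in parts~(ii) and~(iii) cannot be lowered by a power of $k$.

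\section{Conclusion}

We have shown that the exponent needed for utilitarian transit investment is near-linear in the number of agents, and linear if the number of hubs is fixed.
The same holds for egalitarian investment with polynomially bounded integer weights or a fixed relative error.
For exact egalitarian investment with arbitrary weights, SH rules out any improvement of the quadratic exponent by a power of $k$, even with an additional factor of $2^{k^{\Oh(1)}}$.
Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\caption{Overview.
The previous upper bound in every row is $m^{\Oh(k^2)}$.
The last column assumes SH, holds for two hubs and all $\delta\in(0,1)$, and allows an additional factor of $2^{k^{\Oh(1)}}$.\label{tab:summary}}
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\linewidth}{!}{%
\begin{tabular}{|l|c|c|}
\hline
\textbf{Problem} & \textbf{Running time (Theorem~\ref{thm:main})} & \textbf{Excluded running time}\\
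\hline
\TIPut{} & $m^{\Oh(k\log2\tau)}$ & $m^{\Oh(k^{1-\delta})}$ (Theorem~\ref{thm:linear})\\
\hline
\TIPeg{}, unit weights & $m^{\Oh(k\log2\tau)}$ & $m^{\Oh(k^{1-\delta})}$ (Theorem~\ref{thm:linear})\\
\hline
\TIPeg{}, weights in $[W]_0$ & $m^{\Oh(k\log2\tau)}W^{\Oh(k)}$ & $|\bic|^{\Oh(k^{2-\delta})}W^{\Oh(k^{1-\delta})}$ (Theorem~\ref{thm:quadratic})\\
\hline
\TIPeg{}, ratio $1+\epsilon$ & $m^{\Oh(k\log2\tau)}\epsilon^{-\Oh(k)}$ & $|\bic|^{\Oh(k^{2-\delta})}\epsilon^{-\Oh(k^{1-\delta})}$ (Theorem~\ref{thm:quadratic})\\
\hline
\end{tabular}}
\end{table}

Some questions remain.
Proposition~\ref{prop:tight} limits the width of hierarchies, but it is not a lower bound on running time, and we do not know whether \TIPut{} admits exponent $\Oh(k)$ for arbitrarily many hubs.
The constants in our exponents are large, so the improvement over \eqref{eq:old} is asymptotic in $k$, and it would be useful to reduce them.
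Finally, Lemma~\ref{lem:sep} relies on distances being symmetric.
Whether a bound in terms of the dispersion holds for networks with one-way connections is open.

\clearpage
\appendix
\section*{Appendix}

The remaining proofs follow in the order of the main text.

\section{Systems of Shortest Paths}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We use the $6$-regular Ramanujan graphs of \citet{LPS88}, which have $\Theta(q^3)$ vertices for every large prime $q\equiv1\pmod4$.
Together with the density of these primes and the eigenvalue bound on expansion \citep{AM85}, they provide constants $c_1,c_2>0$ with the following property.
For every sufficiently large $x$, there is a connected $6$-regular graph $J$ with $n\in[c_2x,x]$ vertices and girth at least $c_1\log n$ in which every set $U$ of at most $n/2$ vertices is left by at least $c_1|U|$ edges.

Let $L=\lfloor\min\{c_1/4,1/6\}\cdot\log\tau\rfloor$, and take $J$ for $x=kL/3$.
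If $\tau_0$ is large enough, then $L\ge1$, the girth of $J$ exceeds $2L$, and $6^{2L+2}<\tau$.
Orient $J$ along an Euler tour.
The tour has $3n\le kL$ edges, so we can cut it into at most $k$ \emph{pieces} with between $1$ and $L$ edges each.
By the girth bound, each piece is a path, and no other trail with at most $L$ edges joins its ends, even if orientations are ignored.

Two pieces \emph{conflict} if their distance in the undirected graph $J$ is at most $L$.
At most $6^{2L+1}$ vertices lie within distance $2L$ of the first vertex of a piece, and each vertex lies on at most six pieces.
Hence each piece conflicts with fewer than $\tau$ others.
Color the pieces greedily with at most $\tau$ colors so that conflicting pieces receive different colors.

We now build the undirected network.
Replace each vertex $v$ of $J$ with an edge $e_v=\{v^-,v^+\}$ of weight~$0$, and each arc $(u,v)$ with an edge $\{u^+,v^-\}$ of weight~$1$.
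Add a hub for each color in use.
For a piece from $u$ to $v$ whose color has the hub $h$, add an edge $\{v^+,h\}$ of weight $n$ and an agent $(u^-,h)$.

Following her piece, and crossing the edge $e_{v'}$ at each of its vertices $v'$, the agent pays at most $n+L$.
Consider any path for her that costs at most this much.
Since $L<n$, it uses exactly one hub edge, namely its last edge.
The rest of it corresponds to a trail in $J$ with at most $L$ edges from $u$ to the end of a piece of the same color.
By the coloring, that piece is her own, and by the girth bound the trail equals the piece.
Thus her shortest path is unique.

Take any hierarchy for these paths.
Starting from the set of all their edges, repeatedly split the current member and pass to a part containing at least half of its edges of the form $e_v$.
We reach a member $F$ such that $U=\{v\colon e_v\in F\}$ satisfies $n/3\le|U|\le2n/3$.
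At least $c_1n/3$ arcs $(u,v)$ of $J$ have exactly one end in $U$.
For each of them, some agent traverses $e_u$, $\{u^+,v^-\}$, and $e_v$ consecutively, and so she enters or leaves $F$ at $u^+$ or at $v^-$.
Different arcs give different such events, and a run accounts for at most two of them.
Therefore $F$ has at least $c_1n/6=\Omega(k\log\tau)$ runs.
\end{proof}

\section{Fixed Number of Agents}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:main}: running time]
To obtain $K$, minimize $\sum_hk_h\lceil\log(2k/k_h)\rceil$ over the $2^k$ hub assignments, and multiply the result by $227$.
Then $227\,\Phi\le K\le454\,\Phi$.
Since $k\le\Phi$ and $m\ge2$, factors of the form $m^{\Oh(k)}$, including $2^k$, are absorbed by $m^{\Oh(\Phi)}$.

There are $km^2\le m^4$ legs, and hence at most $(m^4+1)^{2K}=m^{\Oh(\Phi)}$ multi-sets of at most $2K$ legs.
Form the directed graph on these multi-sets whose arcs are the joins.
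Its transitive closure tells us which tasks arise from which pairs of tasks, and it can be computed in time $m^{\Oh(\Phi)}$.

The first loop creates at most $2\ell\cdot3^k$ records.
After pruning, at most $m^{\Oh(\Phi)}(\beta+1)$ records remain in part~(i), and at most $m^{\Oh(\Phi)}(\beta+1)|\Lambda|^k$ in parts~(ii) and~(iii).
Recall that $\beta\le\ell\le m^2$.
There are at most $\ell$ rounds, and each takes a number of operations that is polynomial in the numbers of records and tasks.
Every entry of a cost vector is a sum of at most $2^\ell$ charges, so it has polynomial encoding length.

In part~(ii), we have $|\Lambda|\le(mW+1)^2$.
In part~(iii), we have $|\Lambda|\le m^2/\epsilon+m+1$, and the algorithm is executed at most $2\ell$ times.
The three bounds follow.
\end{proof}

\section{Two Hubs}

Both reductions pass through the same intermediate problem.

\subsection{Selecting Options in a Grid}

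A \emph{grid instance} of order $g\ge2$ specifies the following data.
Every \emph{cell} $x\in[g]^2$ has a nonempty finite set $D_x$ of \emph{options}, and every option $d\in D_x$ has an integer $z_x(d)$.
Whenever a cell $x'$ directly follows a cell $x$ in a row or in a column, there is a set of \emph{allowed pairs} in $D_x\times D_{x'}$.
A \emph{solution} selects an option $\sigma(x)\in D_x$ for each cell so that all consecutive pairs are allowed and the numbers $z_x(\sigma(x))$ sum to zero in every row and in every column.
Let $D=\max_x|D_x|$ and $Z=\max_{x,d}|z_x(d)|$.

\begin{lemma}\label{lem:grid}
Fix a rational $\alpha\in[0,1)$.
From a grid instance, one can compute in polynomial time a threshold $\kappa$ and an instance of \TIP{} with $2g$ agents, two hubs, budget $g^2$, at most $g^{\Oh(1)}D^2$ vertices, and positive integer weights bounded by $\Oh(g^5Z+1)$, such that the following holds.
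\begin{enumerate}[label=(\alph*)]
\item The grid instance has a solution if and only if some feasible $S$ satisfies $\ceg(S)\le\kappa$.
\item If $Z=0$, then all weights are $1$, and the grid instance has a solution if and only if some feasible $S$ satisfies $\cut(S)\le2g\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
L=5g^3,\qquad\kappa=2gL+\alpha g,\qquad Q=\max\Bigl\{1,\Bigl\lceil\frac{4g\kappa Z}{1-\alpha}\Bigr\rceil\Bigr\}.
\]
We describe weights that are multiples of $1/Q$ and lie strictly between $0$ and $2$.
Multiplying them and $\kappa$ by $Q$ gives the instance in the statement.

Create hubs $t,t'$ and sources $s_i,s_i'$ for $i\in[g]$.
The agent of row $i$ is $(s_i,t)$, the agent of column $j$ is $(s_j',t')$, and all multiplicities are~$1$.
For every cell $x$ and option $d\in D_x$, create a \emph{choice edge} $\{x_d^-,x_d^+\}$ on two new vertices.
All other edges belong to \emph{connectors}, which are paths with new inner vertices.
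Row $i$ has the following connectors:
\begin{itemize}
\item one with $L$ edges from $s_i$ to $x_d^-$, for $x=(i,1)$ and every $d\in D_x$;
\item one with $L$ edges from $x_d^+$ to $(x')_{d'}^-$, for $x=(i,j)$ and $x'=(i,j+1)$ with $j<g$, and every allowed pair $(d,d')$;
\item one with $gL$ edges from $x_d^+$ to $t$, for $x=(i,g)$ and every $d\in D_x$.
\end{itemize}
Column $j$ has the analogous connectors, leading from $s_j'$ through the cells $(1,j),\dots,(g,j)$ to $t'$.
If the graph is disconnected, we link its components by additional connectors with $3gL$ edges, attached at sources, hubs, or ends of choice edges.

All edges have weight $1$, with one exception.
The last edge of a row connector ending at $x_d^-$ has weight $1+z_x(d)/Q$, and the last edge of a column connector ending at $x_d^-$ has weight $1-z_x(d)/Q$.
The budget is $g^2$.
The bounds on the size and the weights are immediate.

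Call a path between the terminals of an agent \emph{regular} if it alternates between $g+1$ connectors of her own row or column and $g$ choice edges, one in each of its cells.
Such a path has $2gL+g$ edges.

\begin{claim}\label{cl:regular}
A path between the terminals of an agent that is not regular has at least $(2g+1)L$ edges.
\end{claim}

\begin{proof}
By symmetry, consider an $s_i$-$t$-path with fewer than $(2g+1)L$ edges.
It traverses in full every connector that it enters.
It starts with a connector of $L$ edges into cell $(i,1)$ and ends with a connector of $gL$ edges out of a cell in column $g$.
It is therefore too short to visit $t'$ or to use a linking connector.
Neither a column connector nor a visit to another source changes the current column.
Hence the path needs at least $g-1$ row connectors to advance from column $1$ to column $g$.
This accounts for $2gL$ edges, so it contains no further connector.
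It thus stays in row $i$ and always moves forward.
In each cell $x$, it arrives at some $x_d^-$ and departs from some $x_{d'}^+$, using only choice edges in between.
So $d=d'$, and the path is regular.
\end{proof}

Let $\sigma$ be a selection in which all consecutive pairs are allowed, and let $S$ consist of its $g^2$ choice edges.
Under $w_S$, the regular paths through these edges cost
\begin{equation}\label{eq:costs}
\kappa+\frac1Q\sum_{x\text{ in row }i}z_x(\sigma(x))
\qquad\text{and}\qquad
\kappa-\frac1Q\sum_{x\text{ in column }j}z_x(\sigma(x))
\end{equation}
for the agents of row $i$ and column $j$, respectively.

\smallskip
\noindent\textbf{($\Rightarrow$)}
If $\sigma$ is a solution, then \eqref{eq:costs} gives $\ceg(S)\le\kappa$ and $\cut(S)\le2g\kappa$.

\smallskip
\noindent\textbf{($\Leftarrow$)}
In both (a) and (b), we are given a feasible $S$ with $\cut(S)\le2g\kappa$.
Choose a shortest path $P_a$ under $w_S$ for each agent, and let $\nu(e)$ be the number of these paths that contain $e$.
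If all weights were $1$ before discounting, the total cost of the paths would be
\[
T=\sum_a|E(P_a)|-(1-\alpha)\sum_{e\in S}\nu(e).
\]
Every actual weight is at least $1-Z/Q$, and $Z/Q\le(1-\alpha)/(4g\kappa)$.
Hence
\begin{equation}\label{eq:T}
T\le\frac{2g\kappa}{1-Z/Q}<2g\kappa+(1-\alpha).
\end{equation}

Suppose that some path is not regular.
By Claim~\ref{cl:regular} and $\sum_{e\in S}\nu(e)\le2g^3$, we get
\[
T\ge4g^2L+L-2g^3=4g^2L+3g^3\ge2g\kappa+1,
\]
contradicting \eqref{eq:T}.
So all paths are regular, and therefore
\[
T=2g\kappa+(1-\alpha)\Bigl(2g^2-\sum_{e\in S}\nu(e)\Bigr).
\]
By \eqref{eq:T} and integrality, $\sum_{e\in S}\nu(e)\ge2g^2$.
For regular paths, $\nu(e)\le2$, with equality only if $e$ is a choice edge used by both the row agent and the column agent of its cell.
Each cell has at most one such edge, and $|S|\le g^2$.
Thus $S$ consists of exactly one such edge in each cell.
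These edges define a selection $\sigma$ in which all consecutive pairs are allowed, and the agents' costs are given by \eqref{eq:costs}.

If $Z=0$, then $\sigma$ is a solution, which proves~(b).
For~(a), note that the $2g$ costs in \eqref{eq:costs} sum to exactly $2g\kappa$.
If none of them exceeds $\kappa$, then all of them equal $\kappa$, and so all row and column sums vanish.
\end{proof}

\subsection{Unit Weights}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $J$ be a graph with at least one edge, and let $2\le g\le|V(J)|$.
We define a grid instance of order $g$ with $Z=0$.
The options of a cell $(i,i)$ are the pairs $(u,u)$ with $u\in V(J)$.
The options of a cell $(i,j)$ with $i\ne j$ are the ordered pairs of adjacent vertices.
Consecutive options in a row must agree in their first entry, and consecutive options in a column must agree in their second entry.

In a solution, row $i$ has a common first entry $u_i$, and column $j$ has a common second entry $v_j$.
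The diagonal forces $u_i=v_i$, and the other cells force $u_1,\dots,u_g$ to be pairwise adjacent.
Conversely, a clique $\{u_1,\dots,u_g\}$ gives the solution $\sigma(i,j)=(u_i,u_j)$.
Lemma~\ref{lem:grid} completes the reduction for both objectives.

For the last assertion, take a 3-\texttt{SAT} formula with $N$ clauses, and let $g=\lceil N^{1/(4c)}\rceil$.
Split the clauses into $g$ groups of size at most $\lceil N/g\rceil$.
Create a vertex for each group and each assignment to its variables that satisfies its clauses.
Join two vertices if they belong to different groups and their assignments are consistent.
This graph has $2^{\Oh(N/g)}$ vertices, and it has a clique of size $g$ exactly if the formula is satisfiable.
The reduction gives $k=2g$ and $m=2^{\Oh(N/g)}$.
An algorithm as in the statement would therefore decide the formula in time
\[
2^{\Oh(N^{1/4})}\cdot2^{\Oh(N/g^{\delta})}=2^{\Oh(N^{1-\delta/(4c)})},
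\]
contradicting SH.
\end{proof}

\subsection{Arbitrary Weights}

\begin{lemma}\label{lem:sat}
Consider a CNF formula with $N$ variables in which every clause has between one and three literals and every variable occurs in at most three clauses.
Let $n\ge1$ and $p=\lceil N/n^2\rceil$.
In time $n^{\Oh(1)}2^{\Oh(p)}$, one can construct a grid instance of order $2n$ with $D\le7^{20p}$ and $Z<2^{80pn}$ that has a solution if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
All pairs of options will be allowed.
We place three kinds of \emph{items} in the cells: variables, clauses, and copies.
The variables are placed in $[n]^2$, at most $p$ per cell.
Each clause will be placed in a cell $(i',j')$ with $i',j'>n$.
An \emph{occurrence} is a pair of a variable and a clause in which it appears.
If the variable lies in $(i,j)$ and the clause in $(i',j')$, then the occurrence receives two \emph{copies}, one in $(i,j')$ and one in $(i',j)$.
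These four cells form a rectangle, and we call them the \emph{corners} of the occurrence.

\smallskip
\noindent\emph{Placing the clauses.}
There are at most $3N\le3pn^2$ clauses.
We place them one at a time, together with their copies.
Call a cell \emph{full} if it holds at least $18p$ items.
A column $j\le n$ holds at most $pn$ variables, so it never holds more than $3pn$ copies.
Hence at most $n/6$ of its cells $(i',j)$ with $i'>n$ are full.
The current clause has at most three variables, so there are at least $n/2$ rows $i'>n$ for which none of the required cells $(i',j)$ is full.
Symmetrically, there are at least $n/2$ columns $j'>n$ for which none of the required cells $(i,j')$ is full.
These rows and columns meet in at least $n^2/4$ cells.
Not all of those are full, since they hold only clauses and $18p\cdot n^2/4>3pn^2$.
We place the clause in one that is not full.
This adds at most three items to any cell, and none to a full cell.
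In the end, every cell holds at most $18p+2\le20p$ items.

\smallskip
\noindent\emph{Coloring the occurrences.}
A \emph{line} is a row or a column.
An occurrence \emph{meets} the four lines through its corners, and it has exactly one copy in each of them.
The copies in a line lie in $n$ of its cells, so each line is met by at most $20pn$ occurrences.
We can therefore greedily assign a color $\chi(o)\in\{0,\dots,80pn-1\}$ to each occurrence $o$ so that occurrences meeting a common line have different colors.

\smallskip
\noindent\emph{Options and numbers.}
An option of a cell gives a bit to each variable and each copy in the cell.
For each clause in the cell, it gives a separate assignment to the variables of that clause which satisfies the clause.
A cell without items has a single option.
Thus $1\le|D_x|\le7^{20p}$.
If $x$ is a corner of an occurrence $o$ of a variable $v$, then an option $d\in D_x$ determines a bit $b_{o,x}(d)$.
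Depending on the corner, this is the bit of $v$, the bit of the copy belonging to $o$, or the value of $v$ in the assignment chosen for the clause of $o$.
Define
\[
z_x(d)=\pm\sum_{o\text{ with corner }x}2^{\chi(o)}\,b_{o,x}(d),
\]
with a plus sign in cells holding variables or clauses and a minus sign in cells holding copies.
The colors in this sum are distinct, so $Z<2^{80pn}$.
The construction takes time $n^{\Oh(1)}2^{\Oh(p)}$.

\smallskip
\noindent\emph{Correctness.}
Fix a selection and a line.
An occurrence $o$ that meets the line has two corners in it, one of each sign.
It contributes $2^{\chi(o)}\Delta_o$ to the sum of the line, where $\Delta_o\in\{-1,0,1\}$ is the difference of its bits at these corners.
The colors are distinct, so a nonzero term of largest color exceeds, in absolute value, all other terms together.
Hence the sum vanishes if and only if all $\Delta_o$ vanish.
It follows that a selection is a solution if and only if every occurrence has the same bit at all four corners.

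In that case, the assignment chosen for each clause agrees with the bits of the variables, and so these bits satisfy the formula.
Conversely, a satisfying assignment determines options for which all four bits of every occurrence agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Take a 3-\texttt{SAT} formula.
Replace the appearances of each variable with fresh variables, and tie these together by a cycle of implications \citep{Tov84}.
This yields an equisatisfiable formula as in Lemma~\ref{lem:sat} whose number $N$ of variables is at most three times the original number of clauses.

Let $n=\lceil N^{1/(4c)}\rceil$, so that $p=\Theta(N/n^2)=\Omega(\sqrt N)$.
By Lemmas~\ref{lem:sat} and~\ref{lem:grid}, we obtain in time $2^{\Oh(p)}$ an equivalent instance $\bic$ of the decision version of \TIPeg{} with two hubs and
\[
k=4n,\qquad|\bic|=2^{\Oh(p)},\qquad W=2^{\Oh(pn)}.
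\]
An exact algorithm as in the statement would decide the formula in time
\[
2^{\Oh(N^{1/4})}\cdot2^{\Oh(pn^{2-\delta})}\cdot2^{\Oh(pn\cdot n^{1-\delta})}=2^{\Oh(N^{1-\delta/(4c)})},
\]
contradicting SH.

Finally, let $q$ be the denominator of $\alpha$.
For weights in $[W]$, every egalitarian cost is a multiple of $1/q$ and is at most $mW$.
For $\epsilon=1/(2qmW)$, a $(1+\epsilon)$-approximation is therefore optimal.
An approximation algorithm as in the statement would thus be an exact algorithm of the kind just excluded.
\end{proof}

\end{document}
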